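# A Short Proof of the Condition for Preconditioned GMRES Methods to Solve Full Rank Least Squares Problems

Claude

*Autonomous unpublished manuscript*

For the problem of minimizing $\|\boldsymbol b-A\boldsymbol x\|_2$, where $A$ is an $m\times n$ matrix of rank $n$, Ito and Hayami introduced two GMRES methods based on an $n\times m$ matrix $B$. They showed, assuming $\operatorname{rank}B=n$, that in exact arithmetic and without restarts each method finds the solution for all right-hand sides and initial approximations if and only if $B=CA^{\mathrm T}$ with $C$ nonsingular. Their proof treats the two methods separately and rests on the Brown–Walker theorem for singular systems. We give one short proof for both methods, which uses no convergence theorem for GMRES. Sufficiency comes from one linear dependence among the Krylov vectors of the initial error, and necessity from a right-hand side annihilated by $B$. The proof needs no assumption on the rank of $B$, and shows that when $B=CA^{\mathrm T}$ with $C$ nonsingular, the two methods reach the solution at the same step.

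*Key words:* least squares problems, GMRES, preconditioning, Krylov subspace, breakdown

## 1. Introduction

Let $A\in\mathbf R^{m\times n}$ have rank $n$, and let $\boldsymbol b\in\mathbf R^m$. The least squares problem

$$\min_{\boldsymbol x\in\mathbf R^n}\|\boldsymbol b-A\boldsymbol x\|_2 \tag{1.1}$$

has a unique solution $\boldsymbol x_*$, which is characterized by $A^{\mathrm T}(\boldsymbol b-A\boldsymbol x_*)=\boldsymbol 0$.

Ito and Hayami [8] applied the GMRES method [10] to (1.1) by means of a matrix $B\in\mathbf R^{n\times m}$. Their method 1 works with $AB$, and their method 2 with $BA$; these are now called AB-GMRES and BA-GMRES. Their main theorem [8, Theorems 3.3 and 3.5, Corollary 3.6] says that, for $B$ of rank $n$, either method without restarts determines $\boldsymbol x_*$ for every $\boldsymbol b$ and every initial approximation $\boldsymbol x_0$ if and only if

$$B=CA^{\mathrm T}\quad\text{for some nonsingular } C\in\mathbf R^{n\times n}. \tag{1.2}$$

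The difficulty lies in method 1. When $m>n$, the matrix $AB$ is singular and the system $AB\boldsymbol z=\boldsymbol b$ is generally inconsistent, so the usual termination theorem for GMRES does not apply.

In this paper, we avoid the singular system by following the error $\boldsymbol x_*-\boldsymbol x_0$ in $\mathbf R^n$. Under (1.2), both methods are governed there by the nonsingular matrix $BA$. A single linear dependence then shows both that they do not break down and that they reach $\boldsymbol x_*$.

Section 2 recalls the methods and the earlier proofs, and Section 3 gives the new proof. Section 4, which is not needed for the main theorem, shows that the same argument also proves the Brown–Walker theorem.

Exact arithmetic is assumed throughout, and the methods are not restarted. We write $\langle\cdots\rangle$ for the span, $\mathcal R(\cdot)$ for the range and $\mathcal N(\cdot)$ for the null space.

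## 2. The methods and the previous proofs

### 2.1. The GMRES-LS methods

Let $\boldsymbol r_0=\boldsymbol b-A\boldsymbol x_0$. The two methods of [8] are the following algorithm, with

$$(M,\boldsymbol u,P)=(AB,\ \boldsymbol r_0,\ B)\quad\text{for method 1},\qquad (M,\boldsymbol u,P)=(BA,\ B\boldsymbol r_0,\ \mathrm I_n)\quad\text{for method 2}.$$

**Algorithm 2.1.** GMRES-LS methods 1 and 2

> If $A^{\mathrm T}\boldsymbol r_0=\boldsymbol 0$ or $\boldsymbol u=\boldsymbol 0$, stop. Otherwise, $\boldsymbol v_1=\boldsymbol u/\|\boldsymbol u\|_2$.
> **for** $i=1,2,\ldots$
> &emsp; $h_{j,i}=(M\boldsymbol v_i,\boldsymbol v_j)\quad(j=1,\ldots,i)$
> &emsp; $\hat{\boldsymbol v}_{i+1}=M\boldsymbol v_i-\sum_{j=1}^i h_{j,i}\boldsymbol v_j,\quad h_{i+1,i}=\|\hat{\boldsymbol v}_{i+1}\|_2$
> &emsp; $\boldsymbol v_{i+1}=\hat{\boldsymbol v}_{i+1}/h_{i+1,i}$ &ensp;(or $\boldsymbol 0$, if $h_{i+1,i}=0$)
> &emsp; Take a minimizer $\boldsymbol y_i$ of $\bigl\|\,\|\boldsymbol u\|_2\boldsymbol e_1-\bar H_i\boldsymbol y\bigr\|_2$, and put $\boldsymbol x_i=\boldsymbol x_0+PV_i\boldsymbol y_i$.
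> &emsp; If $A^{\mathrm T}(\boldsymbol b-A\boldsymbol x_i)=\boldsymbol 0$ or $h_{i+1,i}=0$, stop.
> **end**

Here, $V_i=[\boldsymbol v_1,\ldots,\boldsymbol v_i]$, $\bar H_i=(h_{p,q})$ is the $(i+1)\times i$ upper Hessenberg matrix, and $\boldsymbol e_1=(1,0,\ldots,0)^{\mathrm T}$.

Let $\mathcal K_i=\langle\boldsymbol u,M\boldsymbol u,\ldots,M^{i-1}\boldsymbol u\rangle$. The Gram–Schmidt process in the algorithm can produce nonzero vectors $\boldsymbol v_1,\ldots,\boldsymbol v_i$ exactly when $\dim\mathcal K_i=i$, and they then form an orthonormal basis of $\mathcal K_i$. Since $MV_i=V_{i+1}\bar H_i$, the quantity minimized at step $i$ equals $\|\boldsymbol u-MV_i\boldsymbol y\|_2$. Hence,

$$\boldsymbol x_i=\boldsymbol x_0+P\boldsymbol w,\quad\text{where }\boldsymbol w\text{ minimizes }\|\boldsymbol u-M\boldsymbol w\|_2\text{ over }\mathcal K_i. \tag{2.1}$$

Following [1], we say that step $i$ *breaks down* if the basis $V_i$ cannot be formed or $\boldsymbol y_i$ is not unique. Thus,

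$$\text{step } i \text{ does not break down}\iff\dim M\mathcal K_i=i. \tag{2.2}$$

### 2.2. Previous proofs

Brown and Walker [1, Theorem 2.4] analyzed the ways in which GMRES can break down for a square matrix $M$. They deduced that it gives a least squares solution for all right-hand sides and initial approximations if and only if $\mathcal N(M)=\mathcal N(M^{\mathrm T})$.

For method 1, the proof in [8] replaces (1.1) by the least squares problem for $AB$, applies this theorem, and computes the null spaces of $AB$ and $(AB)^{\mathrm T}$. For method 2, it compares $BA\boldsymbol x=B\boldsymbol b$ with the normal equation and applies the termination theorem for nonsingular systems [10]. The extensions to arbitrary rank in [6], [9] also draw on the theory of GMRES for singular systems.

A second proof of the Brown–Walker theorem was given in [5] and completed in [4]. It splits the algorithm along $\mathcal R(M)$ and $\mathcal R(M)^\perp$, separates consistent from inconsistent systems, and controls the rank of the projected basis vectors by induction.

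The ingredients used below are known. That the two methods search the same subspace goes back to [6], and is emphasized in [3]. Using the first linear dependence in a Krylov sequence is the classical minimal polynomial argument; see [7]. Testing GMRES on a null vector is the idea behind the necessity in [1], and the null spaces of $B$ and $A^{\mathrm T}$ are compared in [8, Theorem 3.4]. For square range-symmetric systems, Du, Fan and Wang [2] showed in a similar spirit that minimizing $\|\boldsymbol r\|_2$ and minimizing $\|M\boldsymbol r\|_2$ over the same Krylov subspaces lead to the same final iterate. Our contribution is to combine these ingredients so that no convergence theorem is needed.

## 3. The necessary and sufficient condition

### 3.1. The common search space

Let

$$\mathcal S_i=\langle B\boldsymbol r_0,\ (BA)B\boldsymbol r_0,\ \ldots,\ (BA)^{i-1}B\boldsymbol r_0\rangle,\qquad \mathcal S_0=\{\boldsymbol 0\}.$$

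Since $B(AB)^j=(BA)^jB$, we have $P\mathcal K_i=\mathcal S_i$ for both methods. Hence, (2.1) and (2.2) read as follows, for any $A$ and $B$.

| | $\boldsymbol x_i$ minimizes over $\boldsymbol x_0+\mathcal S_i$ | step $i$ does not break down iff |
|---|---|---|
| Method 1 | $\Vert\boldsymbol b-A\boldsymbol x\Vert_2$ | $\dim A\mathcal S_i=i$ |
| Method 2 | $\Vert B(\boldsymbol b-A\boldsymbol x)\Vert_2$ | $\dim BA\mathcal S_i=i$ |

### 3.2. The main theorem

**THEOREM 3.1.** *Let $\operatorname{rank}A=n$, and let $B$ be any $n\times m$ matrix. Each of the two methods determines $\boldsymbol x_*$ for all $\boldsymbol b$ and $\boldsymbol x_0$ if and only if (1.2) holds. More precisely:*

(i) *If (1.2) holds, then for all $\boldsymbol b$ and $\boldsymbol x_0$, both methods reach $\boldsymbol x_*$ without breakdown, and they first do so at the same step $d\le n$.*

(ii) *If one of the methods, started from $\boldsymbol x_0=\boldsymbol 0$, has $\boldsymbol x_*$ among its iterates for every $\boldsymbol b$, then (1.2) holds.*

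*Proof.* (i) The matrix $G=BA=CA^{\mathrm T}A$ is nonsingular. Since $B(\boldsymbol b-A\boldsymbol x_*)=\boldsymbol 0$, we have

$$B(\boldsymbol b-A\boldsymbol x)=G(\boldsymbol x_*-\boldsymbol x)\quad\text{for all }\boldsymbol x. \tag{3.1}$$

Hence, $\boldsymbol x_*$ is the only minimizer over $\mathbf R^n$ of each of the two norms in the table. Also, with $\boldsymbol\varepsilon=\boldsymbol x_*-\boldsymbol x_0$, (3.1) gives $B\boldsymbol r_0=G\boldsymbol\varepsilon$, so that

$$\mathcal S_i=\langle G\boldsymbol\varepsilon,\ldots,G^i\boldsymbol\varepsilon\rangle .$$

Let $d\ge0$ be the least integer for which $\boldsymbol\varepsilon,G\boldsymbol\varepsilon,\ldots,G^d\boldsymbol\varepsilon$ are linearly dependent. Then $d\le n$. The vectors $\boldsymbol\varepsilon,\ldots,G^{d-1}\boldsymbol\varepsilon$ are independent, and hence so are their images $G\boldsymbol\varepsilon,\ldots,G^d\boldsymbol\varepsilon$. This has two consequences.

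First, $\dim\mathcal S_i=i$ for $i\le d$. As $A$ and $BA$ are one-to-one, neither method breaks down up to step $d$.

Second, the dependence must involve $\boldsymbol\varepsilon$, so $\boldsymbol\varepsilon\in\mathcal S_d$, whereas $\boldsymbol\varepsilon\notin\mathcal S_i$ for $i<d$ by the choice of $d$. Thus, $\boldsymbol x_0+\mathcal S_i$ first contains $\boldsymbol x_*$ at $i=d$, and both methods give $\boldsymbol x_d=\boldsymbol x_*$.

(ii) Take any $\boldsymbol b$ with $B\boldsymbol b=\boldsymbol 0$, and $\boldsymbol x_0=\boldsymbol 0$. Then every $\mathcal S_i$ is $\{\boldsymbol 0\}$, so every iterate is $\boldsymbol 0$. Hence, $\boldsymbol x_*=\boldsymbol 0$, that is, $A^{\mathrm T}\boldsymbol b=\boldsymbol 0$.

Thus, $\mathcal N(B)\subseteq\mathcal N(A^{\mathrm T})$. Equivalently, each row of $A^{\mathrm T}$ is a linear combination of the rows of $B$, so that $A^{\mathrm T}=DB$ for some $n\times n$ matrix $D$. Since $\operatorname{rank}A^{\mathrm T}=n$, $D$ is nonsingular, and (1.2) holds with $C=D^{-1}$. □

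Note that (i) excludes both kinds of breakdown, while (ii) allows any choice of the minimizers $\boldsymbol y_i$. The equivalence therefore holds whether or not "determines" is taken to include "without breakdown". It contains Theorems 3.3 and 3.5 and Corollary 3.6 of [8], and the hypothesis $\operatorname{rank}B=n$ made in Theorem 3.3 and Corollary 3.6 there is not needed.

## 4. Problems of arbitrary rank

In this section only, we drop the assumption on the rank of $A$. The same argument applies if the error is replaced by its image in $\mathcal R(A)$.

**THEOREM 4.1.** *Let $A\in\mathbf R^{m\times n}$ and $B\in\mathbf R^{n\times m}$ be arbitrary. Method 1 determines a solution of (1.1) without breakdown for all $\boldsymbol b$ and $\boldsymbol x_0$ if and only if $\mathcal N(AB)=\mathcal N(A^{\mathrm T})$. If $\mathcal N(AB)=\mathcal N(B)=\mathcal N(A^{\mathrm T})$, then method 2 also determines a solution without breakdown for all $\boldsymbol b$ and $\boldsymbol x_0$.*

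*Proof.* Suppose that $\mathcal N(AB)=\mathcal N(A^{\mathrm T})=\mathcal R(A)^\perp$. Then $G=AB$ maps $\mathcal R(A)$ one-to-one into itself. Let $\boldsymbol\varepsilon$ be the orthogonal projection of $\boldsymbol r_0$ onto $\mathcal R(A)$. Then $\boldsymbol x_0+\boldsymbol s$ solves (1.1) exactly when $A\boldsymbol s=\boldsymbol\varepsilon$. Since $G\boldsymbol r_0=G\boldsymbol\varepsilon$, we have $A\mathcal S_i=\langle G\boldsymbol\varepsilon,\ldots,G^i\boldsymbol\varepsilon\rangle$.

Define $d$ as in the proof of Theorem 3.1. As there, $\dim A\mathcal S_i=i$ for $i\le d$, and $A\mathcal S_i$ first contains $\boldsymbol\varepsilon$ at $i=d$. Hence, method 1 gives a solution at step $d$ without breakdown.

If also $\mathcal N(B)=\mathcal N(A^{\mathrm T})$, then $B$ is one-to-one on $\mathcal R(A)$, so $\dim BA\mathcal S_i=i$ for $i\le d$. Moreover, $B(\boldsymbol b-A\boldsymbol x)$ vanishes exactly at the solutions of (1.1). Hence, method 2 also gives a solution at step $d$ without breakdown.

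Conversely, suppose that method 1 always determines a solution. If $AB\boldsymbol b=\boldsymbol 0$ and $\boldsymbol x_0=\boldsymbol 0$, then every $A\mathcal S_i$ is $\{\boldsymbol 0\}$. Every iterate then has residual $\boldsymbol b$, so $A^{\mathrm T}\boldsymbol b=\boldsymbol 0$. Thus, $\mathcal N(AB)\subseteq\mathcal N(A^{\mathrm T})$, and equality follows from $\operatorname{rank}AB\le\operatorname{rank}A$. □

For $m=n$ and $B=\mathrm I_n$, the first assertion is the Brown–Walker theorem quoted in Section 2.2. For $\mathcal R(B)=\mathcal R(A^{\mathrm T})$, we have $\mathcal N(AB)=\mathcal N(B)$, and it becomes the criterion $\mathcal R(B^{\mathrm T})=\mathcal R(A)$ of [6, Corollary 3.8]. The second assertion is the sufficient condition of [9, Theorem 3.1], written in terms of null spaces.

## 5. Conclusions

We gave an elementary proof that, for $A$ of full column rank, in exact arithmetic and without restarts, each GMRES-LS method solves (1.1) for all $\boldsymbol b$ and $\boldsymbol x_0$ if and only if $B=CA^{\mathrm T}$ with $C$ nonsingular. The proof covers both methods at once. It needs no analysis of singular Hessenberg matrices, and no distinction between consistent and inconsistent problems.

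Under this condition, both methods terminate after exactly $d$ steps, where $d$ is the dimension of the Krylov subspace generated by $BA$ and the initial error.
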